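# The number of partial least squares components needed in envelope expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** In mean regression, a predictor envelope of dimension $u$ is recovered by $u$ components of partial least squares (PLS). Envelope expectile regression (EER) has been proposed as the asymmetric counterpart of this model. We determine how many components it needs. A component is one product with the $n\times p$ data matrix and one with its transpose; the procedure is otherwise arbitrary and may be randomized. Let $\pi$ be the expectile level, and let $\kappa\ge2$ bound the condition number of the predictor covariance. We take the worst case over EER models with an arbitrary fixed sub-Gaussian constant, as $p\to\infty$, $n/p\to\infty$ and $n=p^{1+o(1)}$. Up to absolute constants, the number of components needed for a relative excess loss $\varepsilon\le10^{-4u}$ is
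$$u+\frac{\log(1/\varepsilon)}{\log(1+\Lambda^{-1/2})},\qquad \Lambda\asymp\frac{\kappa\,|2\pi-1|^{1/u}}{\min(\pi,1-\pi)}.$$
Thus a fixed number of components gives consistency over this class only at $\pi=1/2$. For $\pi\notin(1/3,2/3)$, even a one-dimensional envelope saves at most a constant factor. Near $\pi=1/2$, a restarted PLS algorithm attains the bound.

**Keywords and phrases:** Envelope model, expectile regression, partial least squares, matrix–vector complexity, lower bound.

## 1. Introduction

Expectile regression (ER; [15]) fits a response $Y$ to a $p$-dimensional predictor $X$ by asymmetric least squares. Chen, Su, Yang and Ding [4] combined it with the envelope model of [7]. Their EER model places the coefficient vector in a $u$-dimensional reducing subspace of the predictor covariance. They proved that, for fixed $p$, a generalized method of moments estimator is asymptotically at least as efficient as the ER estimator.

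That estimator is expensive. By Section 8 of the supplement to [4], its weight matrix takes $O(np^4+p^6)$ operations, and a nonconvex search follows. At the level $\pi=1/2$ there is a much cheaper route to the same envelope. [10] and [6] showed that population PLS reaches the coefficient vector after $u$ components, however ill-conditioned the predictors are. A sample component costs $O(np)$ operations. Remark 1 of [4] presents EER as an asymmetric version of the PLS model. It is therefore natural to ask how close to the cost of PLS the estimation of an EER model can be brought.

PLS has been extended beyond least squares in several ways. [12] proposed an iteratively reweighted version for generalized linear models, and [9] outlined a related algorithm. [5] showed that the reduction step of ordinary PLS can remain valid when the mean is nonlinear. These works do not bound the number of components that an arbitrary procedure needs.

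Lower bounds are known for unrestricted quadratic problems. [13] proved that deterministic methods need of order $\sqrt\kappa\log(1/\varepsilon)$ matrix–vector products. [2] treated randomized methods up to logarithmic factors, and [8] recently obtained the sharp order for them. None of these bounds survives the envelope restriction, because a quadratic problem with envelope dimension $u$ is solved in $u$ steps.

In this paper we find the exact order under the envelope restriction, jointly in $\pi$, $u$, $\kappa$ and $\varepsilon$, in the setting stated in the abstract. When $\Lambda\ge1$, the envelope multiplies the number of components needed by ER by a factor of order $|2\pi-1|^{1/(2u)}$. The lower bound uses independent observations from correctly specified EER models with smooth densities. The predictors in these models are mixtures of normal vectors, and their sub-Gaussian constant depends on $\pi,u,\kappa$ and $\varepsilon$.

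Several ideas are borrowed. Tridiagonal hard instances go back to [13, 14]. [1] split such an instance between two similar quadratics in distributed optimization, and obtained a rate of the same form as ours for $u=1$. Bounding the information in adaptive queries recursively follows [16, 17]; see [3] for related limits on first order methods in regression. Pseudo-responses are standard in robust regression [11]. The new ingredients are hard instances with an exact envelope, which produce the exponent $1/u$, and their realization as expectile models in which no transformation of the response gives a shortcut.

Section 2 defines the problem, and Section 3 gives the algorithms. The results are stated in Section 4, and the hard examples are described in Section 5. Section 6 lists what remains open. The proofs are in the supplementary material that follows it.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\preceq$, $\prec$ for the positive semidefinite order and its strict version. The projection onto $\mathrm{span}(A)$ is $P_A$, and $Q_A=I-P_A$. The relation $a\asymp b$ means that $a/b$ lies between two positive absolute constants.

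## 2. Envelope expectile regression and its components

### 2.1. The model

Replacing $Y$ by $-Y$ if necessary, we assume $\pi\ge1/2$. Put
$$\delta=\frac{|2\pi-1|}{\min(\pi,1-\pi)},\qquad \phi(z)=z^2+\delta z_+^2,\qquad \psi(z)=z+\delta z_+ .$$
Then $\phi$ is a multiple of the asymmetric least squares loss. The conditional expectile $f_\pi(Y|X)$ is the solution $f$ of $\mathrm E\{\psi(Y-f)\mid X\}=0$.

Let $\Sigma$ be the covariance matrix of $X$. The EER model with envelope dimension at most $u$ states that
$$f_\pi(Y|X)=\mu_\pi+\beta_\pi^TX,\qquad \beta_\pi\in\mathcal S,\quad \Sigma\mathcal S\subseteq\mathcal S,\quad \dim\mathcal S\le u \tag{2.1}$$
for some subspace $\mathcal S$.

Let $\mathcal L(\mu,b)=\mathrm E\phi(Y-\mu-b^TX)$ be the predicted expectile loss. We measure a fit by the fraction of the explainable loss that it leaves unexplained:
$$\mathrm{Err}(\mu,b)=\frac{\mathcal L(\mu,b)-\mathcal L(\mu_\pi,\beta_\pi)}{\min_{a}\mathcal L(a,0)-\mathcal L(\mu_\pi,\beta_\pi)} .$$

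### 2.2. Procedures with $k$ components

Let $\mathbb X\in\mathbb R^{n\times p}$ and $\mathbb Y\in\mathbb R^n$ contain $n$ independent observations. A *$k$-component procedure* is given $\mathbb Y$, $\pi$, $u$ and $\kappa$. For $t=1,\dots,k$, it first chooses $h_t\in\mathbb R^n$ and receives $\mathbb X^Th_t$. It then chooses $w_t\in\mathbb R^p$ and receives the scores $\mathbb Xw_t$. Finally it reports $(\hat\mu,\hat\beta)$.

Every choice may be an arbitrary measurable function of $\mathbb Y$, the earlier answers and independent randomness. Arithmetic is exact, and all other computation is free. The definition allows centering, reweighting, transformation of the response and any regression on the available scores. Ordinary PLS with $k$ components is an example.

## 3. Estimation

Define
$$\Lambda=\kappa\max(\delta,\delta^{1/u}),\qquad m=\max\{1,\lceil\sqrt{6\Lambda}\,\rceil\}.$$
This $\Lambda$ is within a factor 3 of the expression in the abstract. Let $\mathbb X_c$ be the centered data matrix and $S=\mathbb X_c^T\mathbb X_c/n$. The *restarted PLS algorithm* is as follows.

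**Step 1:** Start from the constant fit $\hat f$ given by the sample expectile of $\mathbb Y$.

**Step 2:** Form the pseudo-response $\mathbb Y+\delta(\mathbb Y-\hat f)_+$ and extract $um$ ordinary PLS components from it. That is, compute
$$c=n^{-1}\mathbb X_c^T\{\mathbb Y+\delta(\mathbb Y-\hat f)_+\}$$
and the scores of $c,Sc,\dots,S^{um-1}c$.

**Step 3:** Fit ER of $\mathbb Y$ on these scores and an intercept. Call the fitted vector $\hat f$ and return to Step 2.

One cycle of Steps 2 and 3 uses $um$ components. The algorithm changes the response and leaves the observations unweighted. Reweighting would replace $\Sigma$ by a matrix that the envelope need not reduce.

For levels far from $1/2$ we use Nesterov's accelerated gradient method, started at $b=0$. It is applied to the sample loss with the intercept profiled out, with strong convexity parameter $1$ and smoothness parameter $4\kappa(1+\delta)$. Each iteration uses one component.

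## 4. Theoretical results

Let $\mathcal P_p(u,\kappa,M)$ be the class of distributions of $(X,Y)$ that satisfy the following conditions.

(C1) Model (2.1) holds, and $\beta_\pi^T\Sigma\beta_\pi\ge1$.

(C2) $\mathrm EX=0$ and $I\preceq\Sigma\preceq\kappa I$.

(C3) The sub-Gaussian norms of $Y$ and of $a^TX$, for every unit vector $a$, are at most $M$.

We write $u=\infty$ for the ER model, which has no envelope restriction. In all limits $p\to\infty$ and $n=n_p$, while the other parameters are fixed.

**Theorem 1.** *Suppose $n/p\to\infty$. The following bounds hold uniformly over $\mathcal P_p(u,\kappa,M)$.*

*(a) If $u<\infty$ and $\delta\le6^{-u}$, then $t\ge1$ cycles of the restarted PLS algorithm give*
$$\mathrm{Err}\le\min(1/2,\,3\Lambda)^{2ut}+o_p(1).$$

*(b) For every $\delta$ and every $u\le\infty$, $k$ iterations of the accelerated gradient method give*
$$\mathrm{Err}\le2\exp\{-k/\sqrt{4\kappa(1+\delta)}\}+o_p(1).$$

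The proof is in Section A.1. Part (b) is the classical rate, stated for our criterion. The next theorem is the main result.

**Theorem 2.** *Let $\kappa\ge2$, $1\le u<\infty$ and $k\ge0$. Suppose $p\le n$ and $(n\log n/p)^{2k}=o(p)$. Put*
$$\omega=\begin{cases}63^{-2u},&k<u,\\ 63^{-2u}\,(1+700\Lambda^{-1/2})^{-4k},&k\ge u\text{ and }\pi\ne1/2.\end{cases}$$
*In either case there is an $M=M(\pi,u,\kappa,k)$ such that, for every $\varepsilon<\omega$ and every sequence of $k$-component procedures,*
$$\inf_{P\in\mathcal P_p(u,\kappa,M)}P\{\mathrm{Err}(\hat\mu,\hat\beta)\le\varepsilon\}\longrightarrow0 .$$

The proof is in Sections A.2–A.5. To combine the two theorems, let $N_u(\varepsilon)$ be the least $k$ for which some sequence of $k$-component procedures satisfies
$$\sup_{P\in\mathcal P_p(u,\kappa,M)}P(\mathrm{Err}>\varepsilon)\to0\quad\text{for every }M.$$

**Theorem 3.** *Suppose $n/p\to\infty$ and $\log n/\log p\to1$. For all $\pi\in(0,1)$, $\kappa\ge2$, $1\le u<\infty$ and $0<\varepsilon\le10^{-4u}$,*
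$$N_u(\varepsilon)\asymp u+\frac{\log(1/\varepsilon)}{\log(1+\Lambda^{-1/2})}.$$
*At $\pi=1/2$ the second term is read as zero, and $N_u(\varepsilon)=u$.*

For every $\pi\ne1/2$, therefore, $N_1(\varepsilon)\to\infty$ as $\varepsilon\to0$. No fixed number of components is uniformly consistent, even when $\beta_\pi$ is known to be an eigenvector of $\Sigma$. We can also compare EER with ER.

**Corollary 1.** *Under the conditions of Theorem 3, $N_\infty(\varepsilon)\asymp\sqrt{\kappa(1+\delta)}\log(1/\varepsilon)$. If in addition $\Lambda\ge1$, then*
$$N_u(\varepsilon)/N_\infty(\varepsilon)\asymp|2\pi-1|^{1/(2u)} .$$

Theorem 3 and Corollary 1 are proved in Section A.6. The ratio is of order one whenever $\pi\notin(1/3,2/3)$. This covers the levels $0.10$, $0.25$, $0.75$ and $0.90$ studied in [4].

## 5. Least favorable examples

Divide the coordinates of $\mathbb R^{p_0}$ into consecutive blocks numbered $0,\dots,J$. Subscripts such as $x_{<j}$ and $x_{\ge j}$ select blocks. A *chain* consists of symmetric block tridiagonal matrices $\Sigma_0,H$ and a vector $\beta_0$ with these properties.

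(H1) $I\preceq\Sigma_0\prec\kappa I$ and $\beta_0^T\Sigma_0\beta_0=1$.

(H2) $\Sigma_0\prec H\prec(1+\delta)\Sigma_0$ if $\delta>0$, and $H=\Sigma_0$ if $\delta=0$.

(H3) $H\beta_0$ vanishes outside block $0$.

The matrix $H$ will be the curvature of the expectile loss. The *tail* of the chain is
$$\omega_k=\min_{x:\,x_{\ge k}=0}\frac{(x-\beta_0)^TH(x-\beta_0)}{\beta_0^TH\beta_0}\le1 .$$

**Lemma 1.** *In each case of Theorem 2 there is a chain with $\omega_k\ge\omega$ in which $\beta_0$ lies in a reducing subspace of $\Sigma_0$ of dimension at most $u$.*

For small $\delta$, the construction couples $u$ geometric sequences with amplitudes $1,\alpha,\dots,\alpha^{u-1}$. Outside block $0$, the vector $\beta_0$ involves the largest sequence, but $\Sigma_0\beta_0$ involves only the smallest. A relative perturbation of $\Sigma_0$ of size $(63\alpha)^u$ then suffices for (H3). This is the source of the exponent $1/u$.

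The next lemma turns a chain into an expectile model.

**Lemma 2.** *For every chain there is a bounded pair $(Z,Y^0)$ with the following properties. The vector $Z$ takes finitely many values, with mean $0$ and covariance $\Sigma_0$. The response $Y^0$ has a smooth density given $Z$. Moreover:*

*(i) $f_\pi(Y^0|Z)=\beta_0^TZ$.*

*(ii) $\mathrm E(Z_{>j}\mid Y^0,Z_{<j})=0$ for every $j\ge0$.*

*(iii) The loss $\mathcal L_0(\mu,x)=\mathrm E\phi(Y^0-\mu-x^TZ)$ satisfies*
$$\mathcal L_0(\mu,x)-\mathcal L_0(0,\beta_0)\ge\min\{(x-\beta_0)^TH(x-\beta_0),\ \beta_0^TH\beta_0\},$$
*with equality at $(\mu,x)=(0,0)$.*

By (ii), the covariance of $Z$ with any function of the response and the first $j$ blocks lies in the first $j+1$ blocks. A population PLS algorithm therefore advances by at most one block per component, whatever transformations it uses.

To handle arbitrary procedures on samples, we hide the chain among normal predictors. Let $U$ be a $p\times p_0$ matrix with orthonormal columns, divided into the same blocks. Let $G\sim\mathcal N(0,I_p)$ be independent of $(Z,Y^0)$. With $s=n^{-2}$ and $C=I-(1-s^2)UU^T$, set
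$$X=UZ+C^{1/2}G,\qquad Y=Y^0+s\,\beta_0^TU^TG. \tag{5.1}$$

**Lemma 3.** *Draw $U$ uniformly, and then draw $n\ge3$ observations from (5.1). If $2p_0\le p\le n$ and $k\le J$, every $k$-component procedure satisfies*
$$\mathrm E\,\frac{\|U_{\ge k}^T\hat\beta\|^2}{\|\hat\beta\|^2}\le K\left\{\frac{(n\log n/p)^{2k}}p+\frac1n\right\}.$$
*Here $0/0=0$, and $K$ depends only on $k$, the chain and the law of $(Z,Y^0)$.*

## 6. Discussion and future work

At $\pi=1/2$ an envelope gives both a gain in efficiency and an algorithm with finite termination. [4] showed that the efficiency comparison extends to every level. Our results show that, over the class (C1)–(C3), finite termination extends to no other level.

The lower bound concerns access to the data through matrix–vector products, and it is not a bound on general running time. It uses non-normal predictors, a constant $M$ that depends on the other parameters, and a sample size not much larger than $p$. We do not know the order for normal predictors, or when $n$ is a large power of $p$. The numerical constants have not been optimized. Finally, Theorem 1 controls prediction loss only. Whether a procedure with few components can match the asymptotic covariance obtained in [4] is a separate question.

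## Supplementary material: technical proofs

### A.1. Proof of Theorem 1

**Reduction to the sample loss.** Let $\hat{\mathcal L}$ be the sample loss. Let $\tilde\beta$ and $\tilde f$ be the ER coefficient and fitted vector, and put $\|v\|_n^2=\|v\|^2/n$. We have
$$(a-b)^2\le\phi(a)-\phi(b)-\phi'(b)(a-b)\le(1+\delta)(a-b)^2. \tag{A.1}$$
Hence, for any affine fit $f$, the quantity $e(f)^2=\hat{\mathcal L}(f)-\hat{\mathcal L}(\tilde f)$ satisfies
$$\|f-\tilde f\|_n^2\le e(f)^2\le(1+\delta)\|f-\tilde f\|_n^2. \tag{A.2}$$
The population version of (A.2) gives three facts. The numerator of $\mathrm{Err}(\mu,b)$ is at least $\|b-\beta_\pi\|^2$. The denominator is at least $1$. The parameter $(\mu_\pi,\beta_\pi)$ is bounded in terms of $M$ and $\delta$.

All stochastic orders below are uniform over the class. By Theorem 4.7.1 of [18],
$$\mathrm E\|\mathbb X^T\mathbb X/n-\Sigma\|=O(\sqrt{p/n}).$$
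Also $\mathrm E\|\bar X\|^2\le\kappa p/n$, so $\|S-\Sigma\|=o_p(1)$. With probability tending to one, every fit whose sample loss is at most $2\hat{\mathcal L}(0,0)$ has its parameters in a ball of fixed radius.

On such a ball, $\hat{\mathcal L}$ and $\mathcal L$ have Lipschitz constants $O_p(1)$, and the individual losses have bounded subexponential norms. For fixed $t>0$, apply Bernstein's inequality on a $t$-net, which has $e^{O(p)}$ points. Since $n/p\to\infty$, this gives $\sup|\hat{\mathcal L}-\mathcal L|=o_p(1)$ on the ball. It follows that $\|\tilde\beta-\beta_\pi\|=o_p(1)$ and, for all the fits just described,
$$\mathrm{Err}=e(f)^2/e(f_0)^2+o_p(1), \tag{A.3}$$
where $f_0$ is the best constant fit.

**Part (a).** Let $c$ be computed in Step 2 from a fit $f$. The ER normal equations say that the same formula applied to $\tilde f$ gives $S\tilde\beta$. Since $z\mapsto z_+$ is 1-Lipschitz,
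$$\|S^{-1/2}(c-S\tilde\beta)\|\le\delta\|f-\tilde f\|_n\le\delta\,e(f).$$

Let $q$ be a polynomial of degree at most $um$ with $q(0)=1$. The vector $b=\{I-q(S)\}S^{-1}c$ is a candidate in Step 3, and
$$b-\tilde\beta=\{I-q(S)\}S^{-1}(c-S\tilde\beta)-q(S)\tilde\beta .$$
Choose its intercept so that the fit has the same mean as $\tilde f$. By (A.2), the next fit $f_+$ satisfies
$$e(f_+)\le\sqrt{1+\delta}\,\big\{\delta\|I-q(S)\|\,e(f)+\|S^{1/2}q(S)\tilde\beta\|\big\}. \tag{A.4}$$

Define the Fejér polynomial $\Phi$, of degree $m-1$, by
$$\Phi(\kappa\sin^2t)=\frac{\sin^2(mt)}{m^2\sin^2t}.$$
Then $\Phi(0)=1$, and $0\le\Phi(x)\le\min\{1,\kappa/(m^2x)\}$ on $(0,\kappa]$. Let $\lambda_i\in[1,\kappa]$ be the at most $u$ eigenvalues of $\Sigma$ on $\mathcal S$, and take
$$q(x)=\prod_i\{(1-x/\lambda_i)\Phi(x)\}.$$
Then $q(\Sigma)\beta_\pi=0$. Since $|1-x/\lambda_i|\le\max(1,x)$, we have $|q|\le A^u$ on $[0,\kappa]$, where $A=\max(1,\kappa/m^2)$.

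The coefficients of $q$ are bounded over the class, so $\|q(S)-q(\Sigma)\|=o_p(1)$. Thus (A.4) gives
$$e(f_+)\le3\delta A^ue(f)+o_p(1)\le(3\delta^{1/u}A)^ue(f)+o_p(1).$$
Here $\delta^{1/u}A=\max(\delta^{1/u},\Lambda/m^2)\le\min(1/6,\Lambda)$. Iterating and applying (A.3) proves (a).

**Part (b).** Suppose $I/2\preceq S\preceq2\kappa I$. By (A.1), the profiled loss is 1-strongly convex, and its gradient is Lipschitz with constant $L=4\kappa(1+\delta)$. For such a function, $k$ accelerated iterations multiply the initial optimality gap by at most $2(1-L^{-1/2})^k$ ([14], Theorem 2.2.3).

An iteration uses one product with $\mathbb X^T$ for the gradient and one with $\mathbb X$ for the next point. In the last iteration, the second product is used to fit the intercept. Now apply (A.3). $\square$

### A.2. Proof of Lemma 1

Rescaling $(\Sigma_0,H)$ or $\beta_0$ changes neither (H2), (H3) nor $\omega_k$. So in place of (H1) it suffices to show that $\Sigma_0\succ0$ has condition number below $\kappa$. We specify matrices by their quadratic forms, and write $F(x,x')$ for the symmetric bilinear form of $F(x)$.

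Let $\Omega$ be the $u\times u$ tridiagonal matrix with diagonal entries $3$ and adjacent entries $-1$. Then $I\preceq\Omega\preceq5I$. Put $\eta=(60I+\Omega)^{-1}e_u$, where $e_i$ is the $i$th coordinate vector. The cofactor formula and Hadamard's inequality give the first of the bounds
$$\eta_1=1/\det(60I+\Omega)\ge63^{-u},\qquad 0<\eta_u\le1/61. \tag{A.5}$$
The second follows from $60I+\Omega\succeq61I$.

**Case 1: $k<u$.** Take $\Sigma_0=60I+\Omega$, $H=(1+\delta/2)\Sigma_0$ and $\beta_0=\eta$. Use blocks of size one, numbered so that coordinate $u$ is block $0$ and coordinate $1$ is block $u-1$. This is a chain in dimension $u$. If $x_{\ge k}=0$, then coordinate $1$ of $x$ vanishes. Hence $\omega_k\ge61\eta_1^2/\eta_u\ge63^{-2u}$.

In the other two cases $\delta>0$. We choose $\rho\in(0,1)$, write $\ell=1/(1-\rho)$, and show that
$$\omega_k\ge63^{-2u}\rho^{2k},\qquad \rho\ell^2\ge\Lambda/700^2. \tag{A.6}$$
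Since $\rho^{-1/2}-\rho^{1/2}=(\rho\ell^2)^{-1/2}$, this gives $\rho^{-1/2}\le1+700\Lambda^{-1/2}$ and proves the lemma.

**Case 2: $0<\delta<192$.** Put
$$\delta_1=\min(\delta,1),\qquad \alpha=\delta_1^{1/u}/63,\qquad R=\mathrm{diag}(1,\alpha,\dots,\alpha^{u-1}).$$
Define $\rho$ by $\rho\ell^2=\kappa\alpha/30$. Then $\rho\ell^2\ge\Lambda/(192\cdot1890)$, which gives the second part of (A.6).

*Coordinates.* Let $r=\rho\ell/\sqrt\kappa$, so that $r^2=\rho\alpha/30\le1/2$. For $1\le j\le J$, let $g_j>0$ be proportional to $\rho^j$, with $\sum_jg_j^2=r^2$. Put $\sigma_j=\sum_{i=j}^Jg_i^2$, so that $\sigma_j\le\ell g_j^2$. Take $J$ so large that $\sigma_{k+1}\ge r^2\rho^{2k}/2$.

All blocks have size $u$. Let $\Gamma$ be the matrix with blocks
$$\Gamma_0=(I-r^2R^2)^{1/2},\qquad \Gamma_j=g_jR\quad(1\le j\le J).$$
For $x=(x_0,\dots,x_J)$, define $v_j=\Gamma_j^{-1}x_j$ and, for $j\ge1$,
$$y_j=\Gamma_jv_{j-1},\qquad d_j=x_j-y_j=\Gamma_j(v_j-v_{j-1}).$$
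Write $y$ and $d$ for the stacked vectors, and put $D(x)=\|v_0\|^2+\kappa\|d\|^2$.

We have $y_j=g_jRv_0+\sum_{1\le i<j}\rho^{j-i}d_i$. Young's convolution inequality therefore gives
$$\|y\|\le r\|v_0\|+\rho\ell\|d\|\le r\sqrt{2D(x)}. \tag{A.7}$$
Also $\|v_0\|^2\le2\|x_0\|^2$, $\|y_1\|\le\|x_0\|$, and $y_j=\rho x_{j-1}$ for $j\ge2$. Thus $\|d\|\le2\|x\|$ and $D(x)\le5\kappa\|x\|^2$.

*A family of cross terms.* For a $u\times u$ matrix $A$, define
$$T_A(x)=2\sum_{j=1}^J\sigma_j(v_j-v_{j-1})^TR^2Av_{j-1}=2\sum_{j=1}^J\frac{\sigma_j}{g_j^2}\,d_j^TRAR^{-1}y_j .$$
By (A.7) and $\|d\|^2\le D(x)/\kappa$,
$$|T_A(x)|\le\frac{2\sqrt2\,\rho\ell^2}{\kappa}\|RAR^{-1}\|D(x)\le\frac\alpha{10}\|RAR^{-1}\|D(x). \tag{A.8}$$
Summation by parts gives
$$\Gamma^Tx=v_0+\sum_{j=1}^J\sigma_jR^2(v_j-v_{j-1}).$$
A vector $\Gamma a$ has $v_j=a$ for all $j$, and $d=0$. Therefore
$$T_A(x,\Gamma a)=(\Gamma^Tx-v_0)^TAa. \tag{A.9}$$

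*The chain.* Put $E=e_ue_1^T/\eta_1$ and $\beta_0=\Gamma\eta$. Define
$$F(x)=60\|x\|^2+v_0^T\Omega v_0+T_\Omega(x)+\kappa\|d\|^2,\qquad F'(x)=F(x)-T_E(x).$$
Let $\Sigma_0$ be the matrix of $F$, and let $H$ be the matrix of $(1+\delta_1/2)F'$. Each term involves at most two consecutive blocks, so both matrices are block tridiagonal.

By (A.9), $F(x,\Gamma a)=x^T\Gamma(60I+\Omega)a$. So $\mathrm{span}(\Gamma)$ is a $u$-dimensional reducing subspace of $\Sigma_0$ that contains $\beta_0$. Since $E\eta=e_u$, (A.9) also gives
$$F'(x,\beta_0)=x^T\Gamma e_u-(\Gamma^Tx-v_0)^Te_u=v_0^Te_u .$$
This depends only on $x_0$, which proves (H3). It also shows that $F'(\beta_0)=\eta_u$.

Next, $\|R\Omega R^{-1}\|\le3+\alpha+1/\alpha\le5/\alpha$. So (A.8) gives $|T_\Omega|\le D/2$, and
$$D(x)/2\le F(x)-60\|x\|^2\le 11D(x)/2\le28\kappa\|x\|^2 .$$
The condition number of $\Sigma_0$ is thus below $1+\kappa/2\le\kappa$.

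By (A.5), $\|RER^{-1}\|\le63^u\alpha^{u-1}$. So (A.8) gives $|T_E|\le\delta_1D/10\le\delta_1F/5$. Property (H2) follows, because
$$1<(1+\delta_1/2)(1-\delta_1/5),\qquad (1+\delta_1/2)(1+\delta_1/5)<1+\delta_1 .$$

*The tail.* Suppose $x_{\ge k}=0$. The vector $\beta_0-x$ has $y_j=g_jR\eta$ for $j>k$. By (A.7),
$$D(\beta_0-x)\ge\frac{\sigma_{k+1}\eta_1^2}{2r^2}\ge\frac{\eta_1^2\rho^{2k}}4 .$$
Since $F'\ge4F/5\ge2D/5$, we get $\omega_k\ge\eta_1^2\rho^{2k}/(10\eta_u)$. With (A.5), this proves (A.6).

**Case 3: $\delta\ge192$.** Use blocks of size one, and define $\rho$ by $\ell^2=\kappa\delta/96$. Then $\ell\ge2$, so $\rho\ge1/2$ and $\rho\ell^2\ge\Lambda/192$.

Let $\beta_0=g$ be the unit vector with $g_j$ proportional to $\rho^j$ for $0\le j\le J$. Put $v_0=x_0/g_0$ and $d_j=x_j-\rho x_{j-1}$. Define
$$F(x)=\|x\|^2+\frac\kappa8\|d\|^2,\qquad F'(x)=v_0^2+\ell^2\|d\|^2 .$$
Let $\Sigma_0$ and $H$ be the matrices of $F$ and $4F'$. Then $\Sigma_0g=g$, so the envelope has dimension one. The condition number of $\Sigma_0$ is below $1+\kappa/2\le\kappa$. Property (H3) holds because $F'(x,g)=v_0$.

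Young's inequality gives $\|x-v_0g\|\le\ell\|d\|$. Hence
$$\|x\|^2\le2F'(x),\qquad F(x)\le3F'(x),\qquad F'(x)\le2\|x\|^2+3\ell^2\|d\|^2\le\frac\delta4F(x).$$
The last two bounds give (H2). Finally $F'(g)=1$, so for large $J$ we have $\omega_k\ge\frac12\sum_{j\ge k}g_j^2\ge\rho^{2k}/4$. This proves (A.6). $\square$

### A.3. Proof of Lemma 2

If $\delta>0$, use (H2) to choose $0<\theta_1<\theta_2<1$ with $(1+\delta\theta_1)\Sigma_0\prec H\prec(1+\delta\theta_2)\Sigma_0$. Put
$$A_1=\frac{(1+\delta\theta_2)\Sigma_0-H}{\delta(\theta_2-\theta_1)},\qquad A_2=\Sigma_0-A_1 .$$
If $\delta=0$, put $\theta_1=\theta_2=1/2$ and $A_1=A_2=\Sigma_0/2$. In both cases the $A_i$ are positive definite and block tridiagonal, and $\sum_i(1+\delta\theta_i)A_i=H$.

Each column of the Cholesky factor of $A_i$ is supported on at most two consecutive blocks. Choose one of these $2p_0$ columns uniformly, and multiply it by $\sqrt{2p_0}$ and by an independent random sign. Call the result $Z$, and set $\theta=\theta_i$ if the column came from $A_i$. Then
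$$\mathrm E(Z\mid\theta)=0,\qquad \mathrm EZZ^T=\Sigma_0,\qquad \mathrm E\{(1+\delta\theta)ZZ^T\}=H .$$

Consider the ellipsoid of pairs $(\mu,x)$ with
$$\mathrm E(1+\delta\theta)\,\mu^2+(x-\beta_0)^TH(x-\beta_0)\le\beta_0^TH\beta_0 . \tag{A.10}$$
Let $B_0$ bound $|\mu+x^TZ|$ on this ellipsoid. Given $(Z,\theta)$, draw one of the three values
$$\frac{3B(1-\theta)}{(1+\delta)\theta},\qquad -2B,\qquad -4B$$
with respective probabilities
$$\theta,\qquad \frac{1-\theta}2+\frac{(1+\delta\theta)\beta_0^TZ}{2B},\qquad \frac{1-\theta}2-\frac{(1+\delta\theta)\beta_0^TZ}{2B}.$$
Add independent noise with a smooth symmetric density supported on $[-1,1]$, and call the sum $Y^0$. Take $B$ so large that the probabilities are positive and the three values exceed $B_0+1$ in absolute value.

For $|t|\le B_0$, the sign of $Y^0-t$ is the sign of $Y^0$. A direct calculation then gives
$$\mathrm E\{\psi(Y^0-t)\mid Z,\theta\}=(1+\delta\theta)(\beta_0^TZ-t).$$
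This proves (i). It also shows that, on the ellipsoid, $\mathcal L_0(\mu,x)-\mathcal L_0(0,\beta_0)$ equals the left side of (A.10). Outside the ellipsoid the difference is at least $\beta_0^TH\beta_0$, by convexity. This proves (iii).

For bounded $h$, the conditional mean $\mathrm E\{h(Y^0)\mid Z,\theta\}$ has the form $c_1(\theta)+c_2(1+\delta\theta)\beta_0^TZ$, where $c_2$ does not depend on $(Z,\theta)$. Therefore
$$\mathrm E\{Zh(Y^0)\}=c_2H\beta_0,$$
which vanishes outside block $0$ by (H3). Moreover, $Z_{>j}\ne0$ forces $Z_{<j}=0$. So, for every bounded function $h$ of $(Y^0,Z_{<j})$,
$$\mathrm E\{Z_{>j}\,h(Y^0,Z_{<j})\}=\mathrm E\{Z_{>j}\,h(Y^0,0)\}=0 .$$
This proves (ii). $\square$

### A.4. Proof of Lemma 3

Write $\mathbb X=\mathbb ZU^T+\mathbb GC^{1/2}$. The constant $K$ may change from line to line.

**Reductions.** Given $(U,\mathbb Z,\mathbb G)$, the law of $Y_i$ is that of $Y_i^0$ shifted by $s\beta_0^TU^TG_i$. The finitely many conditional densities of $Y^0$ have integrable derivatives. So the laws of $(U,\mathbb X,\mathbb Y)$ and $(U,\mathbb X,\mathbb Y^0)$ differ by at most $Kns=K/n$ in total variation. The ratio in the lemma is at most one, so we may give the procedure $\mathbb Y^0$ in place of $\mathbb Y$ at this cost.

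By conditioning on its random seed, we may assume that the procedure is deterministic. By Gram–Schmidt, we may assume that $h_1,\dots,h_k$ are orthonormal. Number the products $1,\dots,2k$, so that the odd ones involve $\mathbb X^T$. Let $\mathcal T_i$ be the answers to the first $i$ products.

**Reference laws.** Fix $0\le j\le J$. Put
$$\mathcal F_j=(\mathbb Y^0,\ U_{<j},\ \mathbb Z_{<j},\ \mathbb GU_{<j}),\qquad V=U_{\ge j},\qquad \mathbb B=\mathbb XQ_{U_{<j}} .$$
The matrix $\mathbb X-\mathbb B$ is determined by $\mathcal F_j$. We regard the rows of $\mathbb B$ as vectors in $\mathrm{span}(U_{<j})^\perp$. On this space $C=I-(1-s^2)VV^T$ and
$$\mathbb B=\mathbb Z_{\ge j}V^T+\mathbb G'C^{1/2},$$
where $\mathbb G'=\mathbb GQ_{U_{<j}}$ is standard normal given $(\mathcal F_j,U,\mathbb Z)$.

Under the *reference law of level $j$*, the products are answered with $\mathbb B$ replaced by a fresh standard normal matrix on that space. Under this law, $\mathcal T_i$ is independent of $(U,\mathbb Z)$ given $\mathcal F_j$. Let $\mathcal I(i,j)$ be one plus the Kullback–Leibler divergence of the true law of $(\mathcal F_j,U,\mathbb Z,\mathcal T_i)$ from its reference law. Then $\mathcal I(0,j)=1$.

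**Information bounds overlap.** We use the variational inequality
$$\mathrm E_P\,\xi\le\mathrm{KL}(P\|P')+\log\mathrm E_{P'}e^\xi .$$
Let $w\in\mathbb R^p$ and $h\in\mathbb R^n$ have norm at most one and be determined by $(\mathcal F_j,\mathcal T_i)$.

Under the reference law, given $(\mathcal F_j,\mathcal T_i)$, each column of $V$ is uniform on the unit sphere of a space of dimension at least $p/2$. The rows of $\mathbb Z_{>j}$ are independent and bounded, and they are centered by Lemma 2(ii). So the at most $p_0$ coordinates of $\sqrt p\,V^Tw$ and of $\mathbb Z_{>j}^Th$ have bounded sub-Gaussian norms. Taking $\xi$ to be a small multiple of either squared norm gives, under the true law,
$$\mathrm E\|V^Tw\|^2\le K\mathcal I(i,j)/p,\qquad \mathrm E\|\mathbb Z_{>j}^Th\|^2\le K\mathcal I(i,j). \tag{A.11}$$

**The information in one product.** Consider product $i$. Project the earlier vectors $w_t$ onto $\mathrm{span}(U_{<j})^\perp$, and let $W$ be an orthonormal basis of their span. Define $W_+$ in the same way, including the current vector if $i$ is even. Put $\chi=\|V^TW_+\|^2\le1$. The columns of $W_+$ are determined by $(\mathcal F_j,\mathcal T_{i-1})$, so (A.11) gives
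$$\mathrm E\chi\le K\mathcal I(i-1,j)/p. \tag{A.12}$$

Let $Q_h$ project onto the orthogonal complement of the earlier vectors $h_t$, and condition on $(\mathcal F_j,U,\mathbb Z,\mathcal T_{i-1})$. The unobserved part of $\mathbb B$ is $Q_h\mathbb BQ_W$. Each query is a function of earlier answers, so we may condition on the observed linear functionals as if the queries were fixed. The unobserved part is therefore normal, with mean
$$Q_h\{\mathbb Z_{\ge j}V^T+\mathbb G'P_{C^{1/2}W}C^{1/2}\}Q_W$$
and covariance $Q_h\otimes\bar C$, where
$$\bar C=C-CW(W^TCW)^{-1}W^TC .$$
Under the reference law, its mean is zero and its covariance is $Q_h\otimes Q_W$.

We need three bounds on these quantities.

1. On $\mathrm{span}(W)^\perp$, $\bar C$ is the inverse of the compression of $C^{-1}=I+(s^{-2}-1)VV^T$. Its eigenvalues there lie in $[s^2,1]$, and at most $p_0$ of them differ from $1$.

2. We have $\|W^TCQ_W\|^2\le\chi$ and $W^TCW\succeq(1-\chi)I$. Hence
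$$\|P_{C^{1/2}W}C^{1/2}Q_W\|^2\le\min\{1,\chi/(1-\chi)\}\le2\chi .$$

3. If $W_+=(W,w)$, then
$$w^T\bar Cw\ge\lambda_{\min}(W_+^TCW_+)=1-(1-s^2)\chi\ge s^{2\chi}.$$
The last step uses the convexity of $\chi\mapsto s^{2\chi}$.

For $0\prec A\preceq I$, the divergence of $\mathcal N(a,A)$ from $\mathcal N(0,I)$ is at most $(\|a\|^2-\log\det A)/2$.

If $i$ is odd, with query $h$, the new part of the answer is $Q_W\mathbb B^Th$. By bounds 1 and 2, its conditional divergence is at most
$$\|\mathbb Z_{\ge j}^Th\|^2+2\|\mathbb G\|^2\chi+p_0\log(1/s). \tag{A.13}$$
If $i$ is even and $W_+=W$, the answer contains nothing new. Otherwise its new part is $Q_h\mathbb Bw$. By bounds 2 and 3, its conditional divergence is at most
$$\{\|\mathbb Z\|^2+2\|\mathbb G\|^2+n\log(1/s)\}\chi. \tag{A.14}$$

**The recursion.** We have $\|\mathbb Z\|^2\le Kn$. The normal matrix satisfies
$$P(\|\mathbb G\|>\sqrt n+\sqrt p+t)\le2e^{-ct^2}$$
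for an absolute $c>0$ ([18], Corollary 7.3.3). Hence $\mathrm E(\|\mathbb G\|^2\chi)\le9n\,\mathrm E\chi+K$. For $j\ge1$, the second bound in (A.11), applied at level $j-1$, controls the first term of (A.13).

Put $\nu=n\log n/p\ge\log n$. The chain rule for divergence and (A.12)–(A.14) give
$$\mathcal I(i,j)\le\begin{cases}K\nu\,\mathcal I(i-1,j),&i\text{ even},\\ K\nu\,\mathcal I(i-1,j)+K\,\mathcal I(i-1,j-1),&i\text{ odd and }j\ge1.\end{cases}$$
By induction on $i$, we have $\mathcal I(i,j)\le(2K\nu)^i$ whenever $\lceil i/2\rceil\le j\le J$. Now apply the first bound in (A.11) with $i=2k$, $j=k$ and $w=\hat\beta/\|\hat\beta\|$. $\square$

### A.5. Proof of Theorem 2

Take the chain of Lemma 1 and the distributions (5.1). Since $\omega_k>0$, we have $k\le J$.

Put $\beta=U\beta_0$. Then $Y-\beta^TX=Y^0-\beta_0^TZ$, so Lemma 2(i) gives $f_\pi(Y|X)=\beta^TX$. The covariance of $X$ is
$$\Sigma=U(\Sigma_0+s^2I)U^T+Q_U .$$
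Thus $U$ maps reducing subspaces of $\Sigma_0$ to reducing subspaces of $\Sigma$. For large $n$, conditions (C1)–(C3) hold with an $M$ that does not depend on $n$, $p$ or $U$.

For any $(\mu,b)$,
$$Y-\mu-b^TX=Y^0-\mu-(U^Tb)^TZ+(\beta-b)^TC^{1/2}G .$$
Jensen's inequality gives $\mathcal L(\mu,b)\ge\mathcal L_0(\mu,U^Tb)$, with equality at $(0,\beta)$. Also $\mathcal L(0,0)=\mathcal L_0(0,0)+o(1)$. By Lemma 2(iii), the denominator of $\mathrm{Err}$ is at most $\beta_0^TH\beta_0+o(1)$. With $x=U^T\hat\beta$, the same lemma gives
$$\mathrm{Err}(\hat\mu,\hat\beta)\ge\{1-o(1)\}\min\left\{\frac{(x-\beta_0)^TH(x-\beta_0)}{\beta_0^TH\beta_0},\ 1\right\}. \tag{A.15}$$

Let $\varepsilon<\omega_k$, and consider the event $\mathrm{Err}\le\varepsilon$. The numerator of $\mathrm{Err}$ is at least $\|\hat\beta-\beta\|^2$, so $\|\hat\beta\|$ is bounded by a constant on this event. By (A.15) and the definition of $\omega_k$, $\|x_{\ge k}\|$ is bounded away from zero on it for large $p$.

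Lemma 3 and Markov's inequality now show that the probability of this event, averaged over $U$, tends to zero. The infimum over the class is at most this average. $\square$

### A.6. Proofs of Theorem 3 and Corollary 1

Put $l=\log(1/\varepsilon)$, and note that $l\ge u$.

**Upper bound.** If $\delta=0$, one cycle in Theorem 1(a) gives $N_u(\varepsilon)\le u$. If $0<\delta\le6^{-u}$, the same result gives
$$N_u(\varepsilon)\le um+\frac{ml}{2\log\max\{2,1/(3\Lambda)\}} .$$
When $\Lambda\le1/6$, we have $m=1$ and $(3\Lambda)^{-2}\ge1+\Lambda^{-1/2}$, which gives the required bound. When $\Lambda>1/6$, the right side is $O(\sqrt\Lambda\,l)$.

If $\delta>6^{-u}$, then $\kappa(1+\delta)\le7\Lambda$, and Theorem 1(b) again gives $O(\sqrt\Lambda\,l)$. In the last two cases, use $\sqrt\Lambda\le1/\log(1+\Lambda^{-1/2})$.

**Lower bound.** The growth conditions of Theorem 2 hold for every fixed $k$. Since $\varepsilon<63^{-2u}$, its first case gives $N_u(\varepsilon)\ge u$.

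If $\delta>0$, apply its second case with $k=N_u(\varepsilon)$. Because $63^{-2u}\ge\varepsilon^{0.9}$, we obtain
$$N_u(\varepsilon)\ge\frac{l}{40\log(1+700\Lambda^{-1/2})}\ge\frac{l}{28000\log(1+\Lambda^{-1/2})}.$$
This proves Theorem 3.

**The corollary.** Theorem 1(b) gives the upper bound on $N_\infty(\varepsilon)$. For $\delta\ge1$, the lower bound follows from $N_\infty(\varepsilon)\ge N_1(\varepsilon)$.

For $\delta<1$, use the classical chain with blocks of size one:
$$x^T\Sigma_0x=(1-\rho)x_0^2+\sum_{j=1}^J(x_j-\rho x_{j-1})^2,\qquad H=(1+\delta/2)\Sigma_0,\qquad \beta_0=(\rho^j)_{j=0}^J .$$
Here $\rho$ is defined by $(1+\rho)^2/(1-\rho)^2=3\kappa/4$. By Gershgorin's theorem, the eigenvalues of $\Sigma_0$ lie in $[(1-\rho)^2,(1+\rho)^2]$. After rescaling this is a chain, and for large $J$,
$$\omega_k\ge(1-\rho)\sum_{j=k}^J\rho^{2j}\ge\rho^{2k}/2 .$$
Section A.5 applies to any chain when there is no envelope restriction. Since $\log(1/\rho)\asymp\kappa^{-1/2}$, it gives a lower bound of order $\sqrt\kappa\,l$.

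Finally, if $\Lambda\ge1$, then $N_u(\varepsilon)\asymp\sqrt\Lambda\,l$. Since $|2\pi-1|=\delta/(2+\delta)$,
$$\frac{\Lambda}{\kappa(1+\delta)}\asymp\min(1,\delta)^{1/u}\asymp|2\pi-1|^{1/u}.$$
Taking square roots gives the stated ratio. $\square$
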